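# Monotone Signaling Is Hard: The Complexity of Likelihood Ratio Ordered Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In persuasive driving, a lead vehicle that sees the traffic ahead steers a connected vehicle by choosing what to disclose. Paul and Aprem proposed to make this design problem efficient by assuming supermodular rewards and searching only among signaling strategies with the monotone likelihood ratio (MLR) property. This paper shows that the MLR restriction is itself a source of intractability. Under their structural assumptions, we prove the following. (i) With a single state, where unrestricted persuasion is a linear program, optimal MLR persuasion is complete for the existential theory of the reals, already with three signals. (ii) It is NP-hard to tell whether MLR signaling obtains the whole gain from persuasion or none of it. (iii) With $S+1$ states, the best MLR reward is NP-hard to approximate within $2^{S^{1-\alpha}}$, for far-sighted and myopic agents alike. (iv) With a single state and $m$ actions, some optimal MLR strategy is piecewise constant with at most $m^3$ pieces. The single-state problem is polynomial with a fixed number of actions, a fixed number of external states, or two signals.

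## I. Introduction

A lead vehicle with access to traffic data can influence the lane and speed of a connected vehicle without controlling either. In Bayesian persuasion [1], the lead vehicle (the principal) commits to a randomized rule that turns the hidden traffic condition into a signal. The connected vehicle (the agent) updates its belief and acts in its own interest. When the agent plans ahead, finding the best rule is NP-hard [2].

Paul and Aprem [3] respond to this difficulty with structure. They assume monotone, supermodular rewards and transitions. Their algorithm SQP learns a supermodular action value table and signals according to its softmax. The resulting strategy is MLR ordered, so a higher signal is always better news.

This raises the question of whether any efficient algorithm can find the best strategy in that class, or a good one. We show that none can, unless P = NP, even when the model is known. The main contributions are:

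1. **Exact complexity.** Theorem 1 shows that optimal MLR signaling with one state is $\exists\mathbb R$-complete. So is deciding whether the restriction loses anything.
2. **All-or-nothing hardness.** Theorem 2 shows that it is NP-hard to distinguish models where an MLR strategy is optimal from models where no MLR strategy beats silence.
3. **Dynamic inapproximability.** Theorem 3 amplifies this gap to a nearly exponential factor while keeping the structural assumptions.
4. **Tractable cases.** Theorem 4 bounds the number of pieces in an optimal strategy and gives polynomial algorithms that complement Theorem 1.

*We know of no earlier hardness result or complexity classification for persuasion with MLR signals.*

## II. Related Work

*a) Algorithmic persuasion:* One-shot persuasion with explicit payoffs is a linear program [4]. For discounted dynamic models, Gan et al. [2] give a polynomial algorithm against a myopic agent. Against a far-sighted agent, they prove hardness within a factor nearly linear in the number of states with uncertainty. Dughmi, Kempe and Qiang [5] obtain hardness from a budget on the number of signals. Our lower bounds need neither foresight nor such a budget.

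*b) Monotone persuasion:* Mensch [6] gives conditions under which monotone signals are optimal. With two actions, supermodularity suffices. When only the posterior mean matters, MLR signals lose nothing [7] (see also [8, footnote 3]). Theorem 1 holds for arbitrarily small perturbations of that case.

*c) Interval partitions:* Deterministic monotone signals are studied in [8] and [9]. The closest hardness result is due to Chen, Lin, Tang and Tucker-Foltz [9]. They prove that optimal interval partitioning of a continuous state space is NP-hard, and give a $1/2$-approximation. With finitely many states, that problem is solved by dynamic programming. The randomized MLR class is hard on finite spaces.

*d) Techniques:* We reduce from a problem of Abrahamsen, Adamaszek and Miltzow [10]. Our upper bound on the principal's reward is a linear price function in the sense of Dworczak and Martini [11]. The extreme point argument in Lemma 2 is in the spirit of reverse convex programming [12]. The new steps encode quadratic inequalities in the minors of a three-signal strategy and enforce the encoding through a supermodular agent.

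*Outline:* Section III gives the model, Section IV the lower bounds, and Section V the algorithms. Section VI discusses persuasive driving, and Section VII concludes. All proofs are in the Appendix.

## III. Problem Formulation

### A. System model

We use the model of [3], with rational data.

- **State** $s\in\{0,\dots,S\}$ is seen by both players.
- **External state** $\theta\in\{1,\dots,n\}$ is drawn at each step from a full-support prior $\mu_s$ and seen only by the principal.
- **Signal** $g\in\{1,\dots,G\}$ is sent with probability $\pi_{s,\theta}(g)$. The principal may choose $G$ unless a bound is stated.
- **Action** $a\in\{1,\dots,m\}$ is chosen by the agent after seeing $(s,g)$.
- **Rewards** are $R_P(s,\theta,a)$ and $R_A(s,\theta,a)$, and **transitions** are $P(s,s',a)$.

The agent knows $\pi$ and uses a stationary policy maximizing its long-run average reward. A myopic agent maximizes its immediate expected reward instead. Ties favor the principal. With a single state the two agents coincide, and we omit $s$.

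### B. Structural assumptions

A model is *structured* if it satisfies the following conditions from [3].

- **(A1)** $R_P$ is nondecreasing in $s$, $\theta$ and $a$.
- **(A2)** $R_P$ is supermodular in $(s,a)$ and $(\theta,a)$.
- **(A3)** $\mu_s$ is nondecreasing in $s$ in the likelihood ratio order.
- **(A4), (A5)** Each tail sum $\sum_{s'\ge k}P(s,s',a)$ is nondecreasing in $s$ and supermodular in $(s,a)$.
- **(B1), (B2)** $R_A$ is nondecreasing in $s$ and $\theta$, and supermodular in $(s,a)$ and $(\theta,a)$.

The remaining condition (A6) of [3] concerns the agent's policy and is addressed in Section VI.

### C. MLR signaling strategies

A strategy is *MLR* if
$$\pi_{s,\theta}(g)\,\pi_{s,\theta'}(g')\ \ge\ \pi_{s,\theta}(g')\,\pi_{s,\theta'}(g)\qquad\text{for all } s,\ \theta<\theta',\ g<g'. \tag{1}$$
Let $V^*$ and $V_{\rm MLR}$ be the suprema of the principal's average reward over all strategies and over MLR strategies. Let $V_0$ be the reward from silence. Then $V_0\le V_{\rm MLR}\le V^*$.

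## IV. Hardness Results

### A. Exact optimization

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding whether a system of polynomial inequalities has a real solution. It contains NP.

**Theorem 1.** *For single-state structured models, deciding whether $V_{\rm MLR}\ge\nu$ for a given rational $\nu$ is $\exists\mathbb R$-complete. So is deciding whether $V_{\rm MLR}=V^*$. This holds with unrestricted signals and with any fixed bound $G\ge3$, even if the prior is uniform and $R_P$ depends only on the action.*

*Moreover, there are such models in which the probabilities of every optimal MLR strategy generate a field of degree at least $2^{\Omega(n)}$ over $\mathbb Q$.*

Thus, unless $\mathrm P=\exists\mathbb R$, no efficiently checkable condition is both necessary and sufficient for MLR signaling to be optimal.

The MLR class lies between two easy classes. It contains the interval partitions, which are handled by dynamic programming. Its members induce action recommendations that increase stochastically with $\theta$, and those can be optimized by linear programming.

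### B. Approximating the gain from persuasion

**Theorem 2.** *For single-state structured models with $R_P\in[0,1]$ and $V^*-V_0=\Omega(n^{-8})$, it is NP-hard to distinguish $V_{\rm MLR}=V^*$ from $V_{\rm MLR}=V_0$.*

Unless P = NP, the gain $V_{\rm MLR}-V_0$ therefore cannot be approximated within any factor, and $V_{\rm MLR}$ has no fully polynomial additive approximation scheme.

### C. Approximating the average reward

**Theorem 3.** *Fix $\alpha\in(0,1)$. For structured models with $R_P\in\{0,1\}$ that are ergodic under every policy, it is NP-hard to approximate $V_{\rm MLR}$ within a factor $2^{S^{1-\alpha}}$. This holds for far-sighted and for myopic agents. On the same instances, an explicit unrestricted strategy earns at least $V^*/8$.*

The last sentence shows that the inapproximability is caused by constraint (1).

## V. Structured Computation

This section concerns single-state structured models. A strategy is then a stochastic matrix with rows indexed by $\theta$ and columns by $g$.

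**Lemma 1.** *With or without a bound on $G$, the value $V_{\rm MLR}$ is attained by a strategy with at most $\min(m,n)$ signals, which induce strictly increasing actions.*

The set of MLR matrices is not convex, but it has a Carathéodory-type property. Call $\theta$ a *breakpoint* if rows $\theta$ and $\theta+1$ differ.

**Lemma 2.** *Let $\pi$ be an $n\times G$ MLR stochastic matrix and $\Lambda$ a linear map into $\mathbb R^K$. Then some $n\times G$ MLR stochastic matrix $\pi'$ has $\Lambda\pi'=\Lambda\pi$ and at most $(G-1)(K+1)$ breakpoints.*

**Theorem 4.** *Some optimal MLR strategy is constant on each part of a partition of the external states into at most $m^3$ intervals. Whether $V_{\rm MLR}\ge\nu$ is decidable in polynomial time if $m$ is fixed, if $n$ is fixed, or if $G\le2$.*

> **Algorithm 1: Optimal MLR signaling for fixed $m$**
> 1. Enumerate the increasing lists of at most $G$ actions, and the partitions of $\{1,\dots,n\}$ into at most $m^3$ intervals.
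> 2. For each pair, introduce one unknown distribution on the list for each interval.
> 3. Require (1), optimality of each recommended action, and reward at least $\nu$.
> 4. Accept if one of these systems has a real solution.

## VI. Consequences for Bayesian Persuasive Driving

The strategies available to SQP are exactly the positive ones that satisfy (1) and its analogue in $s$. One direction is [3, Lemma 1]. For the other, take the table $Q=\tau\log\pi$, where $\tau$ is the softmax temperature.

In all our reductions, the good strategy is positive and independent of $s$. Its induced policy is independent of $s$ and increasing in $g$, so it satisfies (A6). Our upper bounds on the reward use only (1). The hardness results therefore apply to the class that SQP searches, with or without (A6).

The hard instances use $\Theta(n)$ actions, so they do not conflict with the two-lane experiments of [3]. They show that the structural assumptions give no efficient worst-case guarantee as the menu of lanes and speeds grows.

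## VII. Conclusion

Imposing the MLR order turns a linear program into an $\exists\mathbb R$-complete problem, even under supermodularity. With one state, hardness begins at three signals and disappears when $m$ or $n$ is fixed. With many states, even a nearly exponential approximation is NP-hard. We have not settled the complexity for agents with single-peaked preferences, or for dynamic models with a fixed number of actions.

## Appendix

### A. Basic definitions and cited results

For a nonzero vector $w\ge0$, put $\operatorname{mean}(w)=\sum_\theta\theta w_\theta/\sum_\theta w_\theta$. We use three standard facts about (1):

- A positive matrix satisfies it if its adjacent $2\times2$ minors are nonnegative.
- It makes the signal stochastically nondecreasing in $\theta$.
- It makes the posterior stochastically nondecreasing in $g$.

We also use two published results.

**ETR-INV** [10]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ has a solution with all variables in $[1/2,2]$.

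**Fixed dimension** [13]. Solvability of rational polynomial inequalities of bounded degree in a fixed number of real variables is decidable in polynomial time.

A *system* $\Phi$ consists of $M\ge1$ inequalities
$$p_i(\xi)\,q_i(\xi)\ge r_i(\xi),\qquad \xi\in\mathbb R^N.$$
Each of $p_i,q_i,r_i$ is an affine form with integer coefficients whose absolute values, including the constant term, sum to at most 4. We require that a solvable system have a solution in $[-2,2]^N$. A *near-solution* is a real $\xi$ with $p_iq_i\ge r_i-1/4$ for all $i$.

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### B. Encoding a system in three signals

Put $L=2M+N+3$, $n=3L$, $\delta=10^{-4}/n$ and $c_\theta=(2n-\theta)/(4n)\in[1/4,1/2)$. Let $\hat\theta=\theta+1$ for odd $\theta\le2M$, and $\hat\theta=\theta$ otherwise. Define the base columns
$$x^\circ_\theta=c_\theta c_{\hat\theta},\qquad y^\circ_\theta=c_\theta,\qquad z^\circ_\theta=1-x^\circ_\theta-y^\circ_\theta .$$

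The matrix $\Pi(\xi)$ has columns $x(\xi)$, $y(\xi)$ and $z(\xi)=\mathbf 1-x(\xi)-y(\xi)$. Its first $L$ rows are as follows.

| Row $\theta$ | $x_\theta(\xi)$ | $y_\theta(\xi)$ |
|---|---|---|
| $2i-1$, for $1\le i\le M$ | $x^\circ_\theta(1+\delta p_i)$ | $y^\circ_\theta$ |
| $2i$, for $1\le i\le M$ | $x^\circ_\theta(1+\delta p_i+\delta q_i+\delta^2r_i)$ | $y^\circ_\theta(1+\delta q_i)$ |
| copy row $2M+l$, for $1\le l\le N$ | $x^\circ_\theta+\delta\xi_l$ | $y^\circ_\theta-\delta\xi_l$ |
| anchor rows $L-2,L-1,L$ | $x^\circ_\theta$ | $y^\circ_\theta$ |

If row $\theta\le L$ differs from its base row by $\Delta$, then rows $\theta+L$ and $\theta+2L$ differ from their base rows by $-2\Delta$ and $\Delta$. For every real $\xi$, expanding gives
$$x_{2i-1}y_{2i}-x_{2i}y_{2i-1}=c_{2i-1}c_{2i}^2\,\delta^2\,(p_iq_i-r_i). \tag{2}$$

Let $e_1,e_2,e_3,e_4$ be the means of $x^\circ,y^\circ,\mathbf 1,z^\circ$. Put $e_0=1/2$ and
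$$\kappa=\min\{1/2,\ e_2-e_1,\ e_3-e_2,\ e_4-e_3\}.$$

**Lemma 3.** *We have $\kappa=\Omega(1/n)$. For $\xi\in[-2,2]^N$, the matrix $\Pi(\xi)$ is positive and stochastic, with column means $e_1,e_2,e_4$. It is MLR if and only if $\xi$ solves $\Phi$.*

*Proof.* For positive vectors $w,w'$,
$$\operatorname{mean}(w')-\operatorname{mean}(w)=\frac{\sum_{\theta<\theta'}(\theta'-\theta)(w_\theta w'_{\theta'}-w_{\theta'}w'_\theta)}{\sum_\theta w_\theta\,\sum_\theta w'_\theta}.$$
For each of $(x^\circ,y^\circ)$, $(y^\circ,\mathbf 1)$ and $(\mathbf 1,z^\circ)$, all terms are nonnegative, the term $(\theta,\theta')=(1,n)$ is $\Omega(n)$, and the denominator is at most $n^2$. This bounds $\kappa$.

The pattern $(1,-2,1)$ preserves column sums and first moments, and hence the means. On the box, each form has absolute value at most 8, so every entry moves by at most $20\delta$. Base entries are at least $1/16$, so $\Pi(\xi)$ is positive. Each $2\times2$ minor moves by at most $80\delta<1/(64n)$.

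Since $z^\circ$ is increasing and exceeds $1/4$, the adjacent minors of $(y^\circ,z^\circ)$ are at least $1/(16n)$. Those of $(x^\circ,y^\circ)$ equal $c_\theta c_{\theta+1}(c_{\hat\theta}-c_{\widehat{\theta+1}})$. This is at least $1/(64n)$ except on the row pairs $(2i-1,2i)$ with $i\le M$. Only the minors (2) can therefore be negative. ∎

### C. A supermodular agent who checks the encoding

*Step 1: Linear tests.* For $\xi\in[-2,2]^N$, call $x(\xi),y(\xi),\mathbf 1,z(\xi)$ *templates* of levels $1,2,3,4$. Define linear functionals of $w\in\mathbb R^n$ by
$$t_1=\frac{w_L}{x^\circ_L},\qquad t_2=\frac{w_L}{y^\circ_L},\qquad t_4=\frac{w_L}{z^\circ_L},$$
$$\xi^1_l=\frac{w_{2M+l}-t_1x^\circ_{2M+l}}{\delta},\qquad \xi^2_l=\frac{t_2y^\circ_{2M+l}-w_{2M+l}}{\delta}.$$
For an affine function $f$, write $f[t,\xi]=f(\xi)+(t-1)f(0)$, which is linear in $(t,\xi)$. The *tests* are the following linear functionals and their negatives.

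- Level 1: $w_\theta-x_\theta[t_1,\xi^1]$ for $\theta\le L$.
- Level 2: $w_\theta-y_\theta[t_2,\xi^2]$ for $\theta\le L$.
- Level 3: $w_\theta-\frac1n\sum_{\theta'}w_{\theta'}$ for $\theta\le n$.
- Level 4: $w_\theta-t_4z^\circ_\theta$ for $2M<\theta\le L$.

Pad the list of level $k$ with zeros to get $T_{k,1},\dots,T_{k,J}$, where $J=2n$. Put $T_{k,0}=0$, and write $T_{k,j}(\theta)$ for the coefficient of $w_\theta$.

Each test vanishes on the templates of its level. The linear parts of $x_\theta$ and $y_\theta$ have $\ell_1$ norm at most $3\delta$ for $\theta\le L$. This cancels the division by $\delta$ and gives $|T_{k,j}(\theta)|\le30$. The function $\operatorname{err}_k(w)=\max_{j\ge1}T_{k,j}(w)$ is a seminorm.

*Step 2: Rewards.* The prior is uniform, with mean $e_3$. The actions are the pairs $(k,j)$ with $1\le k\le4$ and $0\le j\le J$, ordered by the integer $(J+1)k-j$. With $\omega=\kappa/150$, the agent's reward is
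$$u(\theta,(k,j))=(J+1)\sum_{i=1}^k(\theta-e_i)-j(\theta-e_k)+\omega T_{k,j}(\theta). \tag{3}$$
The last term has absolute value at most $\kappa/5\le1/10$. Hence $u(\theta+1,a)-u(\theta,a)$ is within $1/5$ of $(J+1)k-j$. It is positive and strictly increasing in $a$, so (B1) and (B2) hold.

Let $\gamma\in(0,\kappa/2)$ be the number fixed in (6) below. Put $v_3=e_3-\gamma$, and $v_k=e_k$ for $k=0,1,2,4$. The principal's reward is
$$v(k,0)=v_k,\qquad v(k,j)=v_{k-1}\quad(j\ge1).$$
It is positive, independent of $\theta$ and nondecreasing in the action. The model is therefore structured.

*Step 3: Best responses.* Write $u(b,a)$ for the agent's expected reward at belief $b$. An action is *$\varepsilon$-optimal* if it is within $\varepsilon$ of the maximum.

**Lemma 4.** *(a) If $b$ is proportional to a level $k$ template, then $(k,0)$ is optimal at $b$.*

*(b) Let $a=(k,j)$ be $\varepsilon$-optimal at $b$, where $0\le\varepsilon\le\kappa/4$. Then*
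$$\operatorname{mean}(b)-e_k+\varepsilon\ge\tfrac{\omega}{J}\operatorname{err}_k(b)\quad\text{if }j=0,\qquad \operatorname{mean}(b)-v(a)\ge\tfrac\kappa2\quad\text{if }j\ge1.$$

*Proof.* (a) Here $\operatorname{mean}(b)=e_k$. Consider $u(b,(k',j))-u(b,(k,0))$. It is zero for $k'=k$. For $k'>k$ it is at most $(J+1-j)(e_k-e_{k'})+\kappa/5<0$. For $k'<k$ it is at most $-j\kappa+\omega T_{k',j}(b)\le0$.

(b) If $j=0$, compare $a$ with $(k,j')$, where $j'\ge1$ attains $\operatorname{err}_k(b)$. This gives $j'(\operatorname{mean}(b)-e_k)\ge\omega\operatorname{err}_k(b)-\varepsilon$. Divide by $j'\in[1,J]$.

If $j\ge1$ and $k\ge2$, compare $a$ with $(k-1,0)$. This gives $(J+1-j)(\operatorname{mean}(b)-e_k)\ge-\varepsilon-\kappa/5$. Thus $\operatorname{mean}(b)\ge e_k-\kappa/2$, while $v(a)\le e_k-\kappa$. If $j\ge1$ and $k=1$, then $\operatorname{mean}(b)\ge1$ and $v(a)=1/2$. ∎

By (b), every $\varepsilon$-optimal action has $v(a)\le\operatorname{mean}(b)+\varepsilon$. Posterior means average to $e_3$, so no strategy earns more than $e_3+\varepsilon$ against such responses.

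By (a) and Lemma 3, every $\Pi(\xi)$ with $\xi\in[-2,2]^N$ earns $e_3$. Under silence, $(3,0)$ is optimal and $(4,0)$ is not. Hence
$$V^*=e_3,\qquad V_0=e_3-\gamma. \tag{4}$$

### D. Decoding an arbitrary MLR strategy

**Lemma 5.** *Let $\pi$ be an MLR strategy with any number of signals. Suppose the agent plays only $\varepsilon$-optimal actions, possibly at random, where $\varepsilon\le\kappa/4$. Let $V$ be the principal's reward.*

*(a) If $\varepsilon=0$ and $V=e_3$, then $\Phi$ has a solution. For a deterministic response, its coordinates are rational linear combinations of the entries of $\pi$.*

*(b) If $\Phi$ has no near-solution, then $V\le e_3-\gamma+\varepsilon$.*

*Proof. Step 1: Accounting for the loss.* A signal–action pair of positive probability is *$k$-good* if its action is $(k,0)$ and its posterior mean is below $e_k+\kappa/2$. All other pairs are *bad*.

Let $w^k_\theta$ be the probability of a $k$-good pair given $\theta$, and let $w^0_\theta$ be that of a bad pair. Then $\sum_{k=0}^4w^k=\mathbf 1$. Put
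$$\beta=\tfrac1n\textstyle\sum_\theta w^3_\theta,\qquad E=\max\Big\{\max_\theta w^0_\theta,\ \max_{1\le k\le4}\operatorname{err}_k(w^k)\Big\}.$$

By Lemma 4(b), the quantity $\operatorname{mean}(b)-v(a)+\varepsilon$ is at least $\kappa/2\ge\omega/J$ on bad pairs. On $k$-good pairs it is at least $\frac\omega J\operatorname{err}_k(b)$, plus $\gamma$ if $k=3$. The probability-weighted posteriors of the $k$-good pairs sum to $w^k/n$. Taking expectations and using subadditivity gives
$$e_3-V+\varepsilon\ \ge\ \gamma\beta+\frac{\omega E}{nJ}. \tag{5}$$

*Step 2: Recovering a common $\xi$.* Suppose $\beta<1$ and $\lambda:=E/(1-\beta)\le n^{-2}$. Let $X,Y,Z$ be $w^1,w^2,w^4$ divided by $1-\beta$. Each passes the tests of its level with error at most $\lambda$. Since $|w^3_\theta-\beta|\le E$ and $w^0_\theta\le E$,
$$X_\theta+Y_\theta+Z_\theta=1+O(\lambda).$$

Evaluate $t_1,\xi^1$ at $X$, evaluate $t_2,\xi^2$ at $Y$, and evaluate $t_4$ at $Z$. On each anchor row, with $c=c_\theta$, the tests give
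$$(t_1-1)c^2+(t_2-1)c+(t_4-1)(1-c-c^2)=O(\lambda).$$
The three values of $c$ are spaced $1/(4n)$ apart. By Lagrange interpolation, the coefficients of this quadratic are $O(n^2\lambda)$. Hence $t_1,t_2,t_4=1+O(n^2\lambda)$.

Summing the three entries of copy row $2M+l$ now gives $\delta(\xi^1_l-\xi^2_l)=O(n^2\lambda)$. Put $\xi=\xi^1$. The linear part of $y_\theta$ has norm $O(\delta)$, so the tests give, for $\theta\le2M$,
$$X_\theta=x_\theta(\xi)+O(n^2\lambda),\qquad Y_\theta=y_\theta(\xi)+O(n^2\lambda).$$

*Step 3: Using the MLR order.* Signals in 1-good pairs have mean below $e_1+\kappa/2$. Signals in 2-good pairs have mean at least $e_2-\varepsilon>e_1+\kappa/2$. Posterior means are nondecreasing in the signal, so every signal of the first kind precedes every signal of the second kind.

The vectors $X$ and $Y$ are nonnegative combinations of the corresponding columns of $\pi$. By (1) and bilinearity, $X_{2i-1}Y_{2i}\ge X_{2i}Y_{2i-1}$. Their entries are $O(1)$, so (2) and Step 2 yield
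$$p_i(\xi)q_i(\xi)\ge r_i(\xi)-Cn^4\lambda\qquad\text{for all } i.$$
Here $C\ge1$ is an absolute integer constant, independent of $\gamma$. We fix
$$\gamma=\frac{\omega}{4Cn^5J}=\Omega(n^{-7}). \tag{6}$$

*Step 4: Conclusion.* In case (a), inequality (5) forces $\beta=E=0$. Then $\lambda=0$, and $\xi^1(w^1)$ solves $\Phi$.

In case (b), we must have $E\ge(1-\beta)/(4Cn^4)$, since otherwise Steps 2 and 3 produce a near-solution. The right side of (5) is then at least $\gamma\beta+\gamma(1-\beta)=\gamma$. ∎

### E. Proofs of Theorems 1 and 2

The model of Appendix C is computable from $\Phi$ in polynomial time. By Lemmas 1, 3 and 5(a), together with (4), $V_{\rm MLR}=V^*=e_3$ exactly when $\Phi$ is solvable. In that case three signals suffice. This equivalence also holds for any smaller $\omega>0$, so the reward (3) can be arbitrarily close to affine in $\theta$.

*Proof of Theorem 1.* Take an ETR-INV instance. Write each linear inequality $f\ge0$ as $0\cdot0\ge-f$. This covers its linear equations and the bounds $2\xi_l-1\ge0$ and $2-\xi_l\ge0$. Write $\xi\xi'=1$ as $\xi\cdot\xi'\ge1$ and $(-\xi)\cdot\xi'\ge-1$. The result is an equivalent system, which proves hardness.

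For membership, Lemma 1 lets us guess a list of at most $n$ actions. The remaining conditions on $\pi$ are linear or quadratic inequalities. The rational number $V^*$ is computable by linear programming.

For the last claim, encode $\xi_1=2$ and $\xi_{l+1}^2=\xi_l$ for $l<N$. Then $n=O(N)$, and the system has a solution in $[1,2]^N$. Every solution satisfies $\xi_N^{2^{N-1}}=2$, so $\xi_N$ has degree $2^{N-1}$ by Eisenstein's criterion. By Lemma 5(a), the field generated by any optimal MLR strategy contains such a number. ∎

*Proof of Theorem 2.* Given a 3-CNF formula, impose $\xi_l\cdot\xi_l\ge1$ for each variable. For each clause, require that the sum of its three signed variables be at least $-1$. A satisfying assignment gives a solution in $\{\pm1\}^N$.

Conversely, a near-solution has $|\xi_l|\ge\sqrt3/2$ for all $l$. A clause falsified by its signs would have sum at most $-3\sqrt3/2<-5/4$, which is impossible. So the formula is satisfiable.

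Satisfiable formulas thus give $V_{\rm MLR}=V^*$. Unsatisfiable ones give $V_{\rm MLR}=V_0$, by Lemma 5(b) and (4). Dividing $v$ by $n$ puts it in $[0,1]$ and leaves a gap $\gamma/n=\Omega(n^{-8})$. ∎

### F. Proof of Theorem 3

*Step 1: The model.* Take $u$ and $v$ from the preceding reduction, before dividing by $n$. Choose $S$ polynomial in $n$ with $S^\alpha\ge6n/\gamma$. Put
$$U=\max u-\min u\ge1,\qquad \eta=\frac{\gamma}{4US},\qquad \varphi(a)=\frac{\eta\,v(a)}{n}\in(0,\eta].$$

In every state the prior is uniform and $R_A=u$. Let $R_P=1$ in state $S$ and $R_P=0$ elsewhere. Action $a$ moves the state to $s^+=\min(s+1,S)$ with probability $\varphi(a)$, and to $0$ otherwise.

For $k\ge1$, the tail sum is $\varphi(a)\mathbf 1[k\le s^+]$, a product of nonnegative nondecreasing functions. This gives (A4) and (A5), and the other assumptions are immediate. Every policy induces an irreducible aperiodic chain.

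Let $\varphi_s$ be the expectation of $\varphi(a)$ in state $s$, and let $d$ be the stationary distribution. The principal earns
$$d(S)=\frac{d(0)}{1-\varphi_S}\prod_{s<S}\varphi_s,\qquad\text{where}\quad\frac12\le\frac{d(0)}{1-\varphi_S}\le2. \tag{7}$$

*Step 2: The agent is nearly myopic.* Fix any strategy, with posteriors $b_{s,g}$. The agent's optimal average reward $\tilde R_A$ and relative values $h$ satisfy
$$\tilde R_A+h(s)=h(0)+\mathbb E_g\max_a\big\{u(b_{s,g},a)+\varphi(a)(h(s^+)-h(0))\big\}. \tag{8}$$
With $H=\max h-\min h$, this gives $H\le U+\eta H$, so $H\le2U$.

Every pair $(s,g)$ of positive probability is recurrent, so an optimal policy uses only maximizers in (8). These actions are $\varepsilon$-optimal for $u$, with $\varepsilon=2\eta U=\gamma/(2S)$. The same is trivially true of a myopic agent's actions.

*Step 3: The gap.* Put $B=(\eta e_3/n)^S$. If one matrix $\Pi(\xi)$ is used in every state, then $h=0$ solves (8). The responses of Lemma 4(a) are then optimal, and the principal earns at least $B/2$ by (7). A satisfiable formula therefore gives $V_{\rm MLR}\ge B/2$.

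For an unsatisfiable formula, Lemma 5(b) gives $\varphi_s\le\eta(e_3-\gamma/2)/n$ for every MLR strategy and every $s$. Since $e_3\le n$,
$$V_{\rm MLR}\le2B\exp\!\Big(-\frac{\gamma S}{2n}\Big)\le2B\exp(-3S^{1-\alpha}).$$
The ratio of the two bounds exceeds $2^{S^{1-\alpha}}$.

Finally, every strategy has $\varphi_s\le\eta(e_3+\varepsilon)/n$. Hence $V^*\le2B\exp(\gamma/2)\le4B$, while using $\Pi(0)$ in every state earns at least $B/2$. ∎

### G. Proofs for Section V

*Proof of Lemma 1.* Take an MLR strategy and delete its zero columns. Rescaling its columns by nonnegative weights preserves (1) and the posteriors of the surviving signals. Unit row sums impose $n$ linear equations on the weights, and the reward is linear in them. An optimal vertex has at most $n$ nonzero weights.

By (A1), we may assume the agent takes its highest best response. By (B2) and the stochastic ordering of posteriors, this response is nondecreasing in $g$. Signals inducing the same action are therefore consecutive. Merging them preserves (1), the optimality of that action, and the reward.

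There are finitely many increasing action lists. For each, the MLR strategies that make the listed actions optimal form a compact set. The supremum is therefore attained. ∎

*Proof of Lemma 2.* First let $\pi$ be positive. Let $F$ be the set of positive MLR stochastic matrices with the same first row, last row and $\Lambda$-value as $\pi$. On $F$, each ratio $\rho_g(\theta)=\pi'_\theta(g+1)/\pi'_\theta(g)$ is nondecreasing in $\theta$ and has fixed endpoints. Entries are therefore bounded away from zero, and $F$ is compact. Choose $\pi'\in F$ of maximal Euclidean norm.

Suppose some $\rho_g$ has at least $K+2$ strict increases. Then at least $K+1$ of its maximal constant runs contain neither $1$ nor $n$. Let $\sigma\in\mathbb R^n$ be constant on each of these runs and zero elsewhere. Put
$$W_\theta=\sum_{g'>g}\pi'_\theta(g'),\qquad D_\theta(g')=\sigma_\theta\,\pi'_\theta(g')\big(\mathbf 1[g'>g]-W_\theta\big).$$
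The rows of $D$ sum to zero, and $\sigma\mapsto D$ is linear and injective. We can therefore choose $D\ne0$ with $\Lambda D=0$.

In $\pi'+tD$, all ratios except $\rho_g$ are unchanged, and $\rho_g(\theta)$ is multiplied by
$$1+\frac{t\sigma_\theta}{1-t\sigma_\theta W_\theta}.$$
The derivative of this factor in $W_\theta$ is $(t\sigma_\theta)^2/(1-t\sigma_\theta W_\theta)^2$, which is nonnegative for either sign of $t$. Since $W_\theta$ is nondecreasing, $\rho_g$ remains nondecreasing within each run. Its strict increases between runs survive for small $|t|$.

Thus $\pi'\pm tD\in F$ for small $t>0$, contradicting the maximality of the norm. So each of the $G-1$ ratios changes at most $K+1$ times. The ratios determine the row, which proves the positive case.

For general $\pi$, multiply on the right by the matrix $(\zeta^{(g-g')^2})_{g,g'}$ with $0<\zeta<1$, and normalize the rows. The result is positive, is MLR by the Cauchy–Binet formula, and tends to $\pi$ as $\zeta\to0$. Apply the positive case and take a convergent subsequence. The limit has the required $\Lambda$-value, and both (1) and the bound on breakpoints are closed conditions. ∎

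*Proof of Theorem 4.* Take the strategy of Lemma 1, with $G'\le m$ signals. Let $\Lambda$ record the principal's reward and the $G'(m-1)$ incentive margins
$$\sum_\theta\mu(\theta)\,\pi_\theta(g)\big(R_A(\theta,a_g)-R_A(\theta,a)\big),\qquad a\ne a_g,$$
where $a_g$ is the action induced by $g$. Lemma 2 gives an optimal strategy with at most $(m-1)(m^2-m+2)<m^3$ breakpoints. This proves the first claim and the correctness of Algorithm 1.

For fixed $m$, the algorithm solves at most $2^mn^{m^3}$ quadratic systems, each in at most $m^4$ variables. For fixed $n$, Lemma 1 leaves at most $nm^n$ action lists, each with at most $n^2$ variables. Both cases are polynomial by [13].

For $G\le2$, condition (1) says only that the probability of the higher signal is nondecreasing in $\theta$. Each of the at most $m^2$ action lists then gives a linear program. ∎
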